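# STABLE EXACT PENALTY AT SINGULAR POINTS: A MORSE INDEX CRITERION FOR MINIMIZATION AND MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty function of a problem with finitely many equality and inequality constraints in a Banach space. The objective is coercive and of class $C^{1,1}$ on bounded sets, and the second derivatives of the constraints are uniformly continuous on bounded sets. The penalty function is called $j$-exact below a given level if every compact $j$-dimensional family of points below that level can be deformed into the feasible set with an arbitrarily small increase of the penalty function. We give a uniform second order condition under which $j$-exactness holds, with one penalty coefficient, for all $C^{1,1}$-small perturbations of the constraints. In Hilbert spaces this condition is also necessary. Under a Palais-Smale assumption, and in particular in finite dimensions, it says that at the feasible points up to the given level the Morse index of each abnormal multiplier is at least the corank plus $j$. For $j=0$ we obtain, in Hilbert spaces, a necessary and sufficient condition for the stability of the generalized exact penalty property under smooth perturbations. It admits solutions at which all the constraint gradients vanish.

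*Mathematics Subject Classification*: 49M30, 58E05, 90C30, 90C31.

*Key words and phrases*: Abnormal multiplier, Exact penalty, Minimax, Morse index, Stability.

## 1. INTRODUCTION

An exact penalty function replaces a constrained problem by a single unconstrained one. The idea goes back to Eremin [11] and Zangwill [17]. Exactness is equivalent to calmness of the problem [8], and it is usually derived from a first order constraint qualification such as the Mangasarian-Fromovitz condition [10, 13].

Minimizers need not exist in a Banach space. Zaslavski [18] therefore introduced the generalized exact penalty property, which requires approximate minimizers of the penalty function to lie near approximate solutions of the constrained problem. In [19] he proved that, for one locally Lipschitzian constraint, this property survives perturbations of the data. His main assumptions are a Palais-Smale condition and the absence of critical points of the constraint among the solutions.

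This raises two questions. If the data and their perturbations are smooth, which critical points really have to be excluded? And how much of the constrained problem, beyond its infimum, does the penalty function preserve? In this paper we show that in Hilbert spaces both questions are governed by the same quantity.

We consider the problem
$$f(x)\to\min\ \text{ subject to }\ g_i(x)=0\ (1\le i\le p),\quad g_i(x)\le 0\ (p<i\le m)$$
and the function $\psi_\lambda=f+\lambda r_g$, where $r_g$ is the Euclidean norm of the constraint violation. The objective is coercive. On bounded sets $f'$ is Lipschitzian and $g''$ is uniformly continuous. The perturbations are those of [19] with one more derivative: on a large ball, the perturbation of $g$ is small in $C^{1,1}$, while that of $f$ is uniformly small and bounded in $C^{1,1}$.

We call $\psi_\lambda$ *$j$-exact* below a level if each compact $j$-dimensional family of points below this level can be deformed into the feasible set, its feasible members staying fixed, with an arbitrarily small increase of $\psi_\lambda$. Below that level, $0$-exactness preserves the infimum, $1$-exactness preserves mountain pass values, and $j$-exactness preserves the homotopy groups of sublevel sets in degrees less than $j$.

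In finite dimensions our main result reads as follows. One penalty coefficient gives $j$-exactness, slightly beyond a level $a$, for all nearby problems if and only if
$$\text{Morse index}\ \ge\ \text{corank}+j \tag{1.1}$$
for each abnormal multiplier at each feasible point with $f\le a$. In infinite dimensions we use a uniform version of (1.1). It is sufficient in every Banach space and necessary in every Hilbert space, with no compactness assumption. For $j=0$ and the optimal level, the same condition is sufficient for the stability of the generalized exact penalty property, and in Hilbert spaces it is necessary. Thus for one equality constraint in $R^n$ a solution may be a critical point of $g$; what is needed is exactly that $g''$ take both signs there.

The difference between index and corank was used by Agrachev and Gamkrelidze [2] to describe the points which become extremal after a small perturbation. If it is nonnegative, then the map is locally open [4, Theorem 20.3], with a square root estimate [3, Lemma 5.9]. Agrachev and Lee [3, Theorem 5.5] proved Lipschitz continuity of optimal control costs, which is a form of calmness, when all the indices are infinite. Related index conditions underlie the theory of abnormal problems of Arutyunov [5] and the square root estimates of [6]. A sufficient condition for exact penalty with 2-regular equality constraints is given in [7], and deformations inside singular fibers of endpoint maps are constructed in [1]. So neither the quantity in (1.1) nor the possibility of exact penalty at a singular point originates here. What appears to be new is the characterization of stable exactness, with the precise threshold for every $j$.

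To deform a family, we push it along directions of negative curvature, as in the Morse index estimates of [12, 15]. This allows us to raise the penalty coefficient gradually at almost no cost, a step reminiscent of Struwe's monotonicity argument [16]. A scale invariant form of the same deformation then removes the remaining infeasibility.

Section 2 presents the results, and Section 3 collects the auxiliary statements. Sufficiency is proved in Section 4, necessity in Section 5 and the corollaries in Section 6.

## 2. THE MAIN RESULTS

Let $(X,\|\cdot\|)$ be a real Banach space. We denote closed balls by $B(x,s)$, the Euclidean norm by $|\cdot|$ and Fréchet derivatives by primes. Let $m\ge1$, $0\le p\le m$ and $K=\{0\}^p\times(-\infty,0]^{m-p}$. For $f:X\to R^1$, $g:X\to R^m$ and $\lambda>0$ set
$$S(g)=g^{-1}(K),\qquad r_g(x)=\operatorname{dist}(g(x),K),\qquad \psi^{(f,g)}_\lambda=f+\lambda r_g,$$
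$$\inf(f,g)=\inf\{f(x):x\in S(g)\},$$
where $\inf\emptyset=\infty$.

Let $\phi:[0,\infty)\to R^1$ be increasing, with $\phi(t)\to\infty$ as $t\to\infty$. Throughout the paper $f_0:X\to R^1$ and $g_0:X\to R^m$ satisfy the following assumptions:

(A0) $S(g_0)\neq\emptyset$ and $f_0(x)\ge\phi(\|x\|)$ for all $x\in X$;

(A1) $f_0$ is differentiable and $f_0'$ is Lipschitzian on bounded sets;

(A2) $g_0$ is twice differentiable and $g_0''$ is uniformly continuous on bounded sets.

Put $\mu=\inf(f_0,g_0)$. Fix a level $a\ge\mu$ and a number $\bar R>1$ such that
$$\phi(\bar R-1)>a+2, \tag{2.1}$$
and let $B=B(0,\bar R)$. For a differentiable map $h$ put
$$\|h\|_0=\sup_B|h|,\qquad \|h\|_2=\max\{\|h\|_0,\ \sup_B\|h'\|,\ \operatorname{Lip}(h'|_B)\}.$$
Let $\mathcal U(\alpha)$ be the set of differentiable $g:X\to R^m$ with $\|g-g_0\|_2\le\alpha$. Note that this includes changes of the right-hand side. Let $\mathcal U_\phi(\alpha,M)$ be the set of differentiable $f:X\to R^1$ with
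$$f\ge\phi(\|\cdot\|),\qquad\|f-f_0\|_0\le\alpha,\qquad\|f-f_0\|_2\le M.$$

We say that $\psi=\psi_\lambda^{(f,g)}$ is *$j$-exact below $b$* if the following holds. For each compact metric space $T$ of covering dimension at most $j$, each continuous $x:T\to\{\psi<b\}$ and each $\epsilon>0$ there is a homotopy $x_s:T\to X$, $s\in[0,1]$, such that $x_0=x$, $x_1(T)\subset S(g)$ and, for all $s$ and $t$,
$$\psi(x_s(t))\le\psi(x(t))+\epsilon,\qquad x_s(t)=x(t)\ \text{ if }x(t)\in S(g).$$

Now we define the index conditions. For $x\in X$ and $\sigma\ge0$ let
$$J(x,\sigma)=\{1,\dots,p\}\cup\{i>p:\ g_{0,i}(x)\ge-\sigma\}.$$
A subscript $J$ denotes the components with indices in $J$. A vector $u\in R^J$ is *admissible* if $|u|=1$ and $u_i\ge0$ for $i\in J$, $i>p$.

Let $x\in S(g_0)$ and $J=J(x,0)$. An *abnormal multiplier* at $x$ is an admissible $u\in R^J$ with $u\cdot g'_{0,J}(x)=0$. There is none precisely when the Mangasarian-Fromovitz condition holds at $x$. Put $\operatorname{cor}(x)=\operatorname{Card}J-\operatorname{rank}g'_{0,J}(x)$. Let $\operatorname{ind}(x,u)$ be the supremum of the dimensions of the subspaces of $\ker g'_{0,J}(x)$ on which $u\cdot g''_{0,J}(x)$ is negative definite. For an integer $j\ge0$ the pointwise condition is:

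$(C_j)$ $\operatorname{ind}(x,u)\ge\operatorname{cor}(x)+j$ for each $x\in S(g_0)$ with $f_0(x)\le a$ and each abnormal multiplier $u$ at $x$.

Let $\sigma>0$, $x\in X$ and $J=J(x,\sigma)$. We call $x$ *$(j,\sigma)$-regular* if for each admissible $u\in R^J$ and each bounded linear $A:X\to R^J$ satisfying
$$u\cdot A=0,\qquad\|A-g'_{0,J}(x)\|\le\sigma \tag{2.2}$$
there is a subspace $E\subset\ker A$ of dimension $j+1$ such that
$$u\cdot g''_{0,J}(x)(v,v)\le-\sigma\|v\|^2\quad\text{for all }v\in E. \tag{2.3}$$
The uniform condition is:

$(I_j)$ there is $\sigma\in(0,1]$ such that each $x$ with $f_0(x)\le a+\sigma$ and $r_{g_0}(x)\le\sigma$ is $(j,\sigma)$-regular.

The next assumption, of Palais-Smale type, is used only to compare the two conditions. It always holds if $\dim X<\infty$.

(A3) If $\sigma_k\to0+$, $f_0(x_k)\le a+\sigma_k$, $r_{g_0}(x_k)\le\sigma_k$ and $\|u^k\cdot g'_{0,J_k}(x_k)\|\le\sigma_k$, where $J_k=J(x_k,\sigma_k)$ and $u^k\in R^{J_k}$ is admissible, then $\{x_k\}$ has a convergent subsequence.

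**Proposition 2.1.** *Condition $(I_j)$ implies $(C_j)$. If (A3) holds, then they are equivalent.*

We prove the following two theorems. Here $H_k$ denotes singular homology with integer coefficients.

**Theorem 2.1.** *Suppose that (A0)-(A2) hold and let $j\ge0$. Consider the following assertions.*

*(a) Condition $(I_j)$ holds.*

*(b) For each $M>0$ there are $\alpha\in(0,1)$ and $\lambda_0>0$ such that $\psi_\lambda^{(f,g)}$ is $j$-exact below $a+\alpha$ whenever $f\in\mathcal U_\phi(\alpha,M)$, $g\in\mathcal U(\alpha)$ and $\lambda\ge\lambda_0$.*

*(c) There are $\alpha\in(0,1)$ and $\lambda_0>0$ such that for all $g\in\mathcal U(\alpha)$, $\lambda\ge\lambda_0$ and $b\le a+\alpha$,*
$$H_k\big(\{\psi_\lambda^{(f_0,g)}<b\},\ \{f_0<b\}\cap S(g)\big)=0,\qquad k=0,\dots,j.$$

*Then (a) implies (b) and (b) implies (c). If $X$ is a Hilbert space, then the three assertions are equivalent.*

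**Theorem 2.2.** *Suppose that (A0)-(A2) hold and let $a=\mu$. Consider the following assertions.*

*(a) Condition $(I_0)$ holds.*

*(b) For each $M>0$ there are $\alpha,\lambda_0>0$ and numbers $\delta(\epsilon)>0$, $\epsilon>0$, with the following property. Let $f\in\mathcal U_\phi(\alpha,M)$, $g\in\mathcal U(\alpha)$ and $\lambda\ge\lambda_0$. Then*
$$\inf_X\psi_\lambda^{(f,g)}=\inf(f,g), \tag{2.4}$$
*and for each $x$ with $\psi_\lambda^{(f,g)}(x)\le\inf(f,g)+\delta(\epsilon)$ there is $y\in S(g)$ such that $\|y-x\|\le\epsilon$ and $f(y)\le\inf(f,g)+\epsilon$.*

*(c) For each $M>0$ there are $\alpha,\lambda>0$ such that (2.4) holds for all $f\in\mathcal U_\phi(\alpha,M)$ and all $g\in\mathcal U(\alpha)$ for which $g-g_0$ is a polynomial of degree at most two.*

*Then (a) implies (b) and (b) implies (c). If $X$ is a Hilbert space, then the three assertions are equivalent.*

The first corollary concerns minimax values on feasible sets which need not be manifolds.

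**Corollary 2.1.** *Suppose that $(I_j)$ holds, and let $\alpha,f,g,\lambda$ be as in Theorem 2.1(b). Let $T$ be a nonempty compact metric space with $\dim T\le j$, let $T_0\subset T$ be closed and let $\gamma_0:T_0\to S(g)$ be continuous. Put*
$$c_\lambda=\inf_{\gamma:T\to X}\ \max_T\psi_\lambda^{(f,g)}\circ\gamma,\qquad c=\inf_{\gamma:T\to S(g)}\ \max_Tf\circ\gamma,$$
*where $\gamma$ ranges over continuous extensions of $\gamma_0$. If $c_\lambda<a+\alpha$, then $c=c_\lambda$. If in addition $\dim X<\infty$ and $f\circ\gamma_0<c$ on $T_0$, then some $x\in S(g)$ with $f(x)=c$ satisfies the Karush-Kuhn-Tucker conditions with a multiplier of norm at most $\lambda$.*

For quadratic equations the coefficient can be chosen independently of the lower order terms.

**Corollary 2.2.** *Let $X$ be a Hilbert space and let $Q:X\to R^m$ be a continuous homogeneous quadratic map such that $u\cdot Q$ has Morse index at least $m$ for each $u\ne0$. Then there is $\lambda>0$ such that for each continuous affine $\ell:X\to R^m$, each $M>0$ and each $f:X\to R^1$ with $M$-Lipschitzian derivative,*
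$$\inf\{f(x):Q(x)+\ell(x)=0\}=\inf_X\,(f+M\lambda|Q+\ell|).$$

**Remark 2.1.** Let $\mathbb K$ be the real numbers, the complex numbers, the quaternions or the octonions, and let $p=m=\dim\mathbb K$. Consider $g_0(z,z')=\sum_{k=1}^nz_kz'_k$ on $\mathbb K^n\times\mathbb K^n$, and assume that $f_0(0)\le a$. The origin is the only singular point. There $g_0'$ vanishes, no linear error bound holds, the corank is $m$ and every index is $nm$. Hence the penalty is stably $j$-exact if and only if $j\le(n-1)m$. In particular, for the constraint $x_1x_2=0$ in $R^2$ it is stably $0$-exact and not stably $1$-exact.

**Remark 2.2.** Our results do not contain those of [19], where the data are only Lipschitzian, and smoothness of the perturbations is essential here. Let $f_0=|x|^2$ and $g_0=x_1x_2$ on $R^2$. A perturbation of Lipschitz norm $O(\epsilon)$ turns $g_0$ into $|x|^2$ on $B(0,\epsilon)$. After a constant $t>0$ is added to the constraint, the constrained infimum is at least $\epsilon^2$, while the penalized infimum is at most $\lambda t$.

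## 3. AUXILIARY RESULTS

Put $L=\|g_0\|_2+1$. A pair $(u,A)$ satisfying (2.2) can be *completed* to a larger index set by adding zero coordinates to $u$ and the rows $g'_{0,i}(x)$ to $A$. This preserves admissibility, (2.2) and the form in (2.3), and it does not enlarge $\ker A$.

*Proof of Proposition 2.1.* Suppose that $(C_j)$ fails at $(x,u)$. Put
$$J=J(x,0),\quad X_0=\ker g'_{0,J}(x),\quad q=u\cdot g''_{0,J}(x),\quad i=\operatorname{ind}(x,u)\le\operatorname{cor}(x)+j-1.$$
Let $X_1$ be the $q$-orthogonal complement in $X_0$ of an $i$-dimensional negative definite subspace. Then $q\ge0$ on $X_1$ and $\dim X_0/X_1=i$. Choose a closed subspace $X_2$ with $X_1\subset X_2\subset X_0$ and $\dim X_0/X_2=\min\{i,\operatorname{cor}(x)-1\}$. Then $\dim X_2/X_1\le j$.

The range of $g'_{0,J}(x)$ has a complement $Z$ in $u^\perp$ of dimension $\operatorname{cor}(x)-1$. Take a bounded linear $A_1:X\to Z$ with $X_0\cap\ker A_1=X_2$. For each $\epsilon>0$ the operator $A=g'_{0,J}(x)+\epsilon A_1$ satisfies $u\cdot A=0$ and $\ker A=X_2$. Every $(j+1)$-dimensional subspace of $X_2$ contains a nonzero vector of $X_1$. By completion, $x$ is not $(j,\sigma)$-regular for any $\sigma>0$. So $(I_j)$ fails.

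Now suppose that (A3) and $(C_j)$ hold and $(I_j)$ fails. For $\sigma_k=1/k$ take $x_k,u^k,A_k$ which violate it. Passing to a subsequence, we have $x_k\to x\in S(g_0)$, $f_0(x)\le a$ and $J(x_k,1/k)\subset J:=J(x,0)$. Complete the pairs to $J$. Then $A_k\to g'_{0,J}(x)$, and we may assume that $u^k$ converges to an abnormal multiplier $u$ at $x$.

Let $E_0\subset\ker g'_{0,J}(x)$ be a subspace of dimension $\operatorname{cor}(x)+j$ on which $u\cdot g''_{0,J}(x)$ is negative definite, and let $Y$ be a complement of this kernel in $X$. The space $V=E_0\oplus Y$ has dimension $\operatorname{Card}J+j$, and $\operatorname{rank}A_k<\operatorname{Card}J$. Thus $\dim(V\cap\ker A_k)\ge j+1$. Hence this intersection contains a unit vector $v_k$ with $u^k\cdot g''_{0,J}(x_k)(v_k,v_k)>-1/k$. A limit point $v$ of $\{v_k\}$ is a unit vector of $E_0$ with $u\cdot g''_{0,J}(x)(v,v)\ge0$, a contradiction. ■

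In Lemmas 3.1-3.3 we assume that $(I_j)$ holds with a constant $\sigma$. By (2.1),
$$\Omega:=\{x:\ f_0(x)\le a+\sigma,\ r_{g_0}(x)\le\sigma\}\subset B(0,\bar R-1).$$
Let $g\in\mathcal U(\sigma/8)$ and $r=r_g$. Define $w:X\to R^m$ by $w_i=g_i$ for $i\le p$ and $w_i=\max\{g_i,0\}$ for $i>p$. Then $r=|w|$. On the interior of $B$, where $r>0$, the function $r$ is continuously differentiable and
$$r'(y)=u(y)\cdot g'(y),\qquad u(y):=w(y)/r(y).$$
Let $F:X\to R^1$ be differentiable, with
$$\sup_B\|F'\|\le\sigma/8,\qquad\operatorname{Lip}(F'|_B)\le\sigma/8, \tag{3.1}$$
and put $\Phi=F+r$. Given $\delta\in(0,1]$ and $\theta\in(0,1)$, we work in either of the two cases
$$\rho=\omega=\theta\delta^{3/2}, \tag{3.2}$$
$$F=0,\qquad\rho=\theta\delta^{1/2},\qquad\omega=\theta\delta. \tag{3.3}$$
The number $\rho$ will bound the length of a step, and $2\omega$ its effect on $w$. In both cases
$$\omega\le\rho\le\theta\delta^{1/2},\quad\omega\le\theta\delta,\quad\rho^2\le\theta\omega,\quad\rho^2\le\omega^2/\delta=\theta\rho\delta^{1/2},\quad\rho\sup_B\|F'\|\le\omega/2. \tag{3.4}$$

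**Lemma 3.1.** *There is $\theta\in(0,(4j+8)^{-1}]$, independent of $g$, $F$ and $\delta$, with the following property. Let $z\in\Omega$, $r(z)\ge\delta$ and*
$$\mathcal N(z)=\{y:\ \|y-z\|\le(j+1)\rho,\ |w(y)-w(z)|\le2(j+1)\omega\}.$$
*Then there is a convex symmetric set $W\subset B(0,\rho)$ such that*
$$|w(y+v)-w(y)|\le2\omega\quad\text{for all }y\in\mathcal N(z),\ v\in W, \tag{3.5}$$
*and one of the following assertions holds:*

*(i) there is $v\in W$ with $\Phi(y+sv)\le\Phi(y)-s\rho^2$ for all $y\in\mathcal N(z)$, $s\in[0,1]$;*

*(ii) there is a subspace $E$ of dimension $j+1$ such that $E\cap B(0,\rho)\subset W$ and*
$$\Phi(y+v)\le\Phi(y)+\Phi'(y)v-\tfrac\sigma4\|v\|^2\quad\text{for all }y\in\mathcal N(z),\ v\in E\cap B(0,\rho).$$

*Proof.* We denote by $C$ and $C_1$ constants which depend only on $j$ and $L$. We decrease $\theta$ finitely many times, depending only on $j$, $L$, $\sigma$ and the modulus of continuity of $g_0''$ on $B$.

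Let $J=J(z,\sigma)$. For $i\notin J$ we have $g_i(z)<-7\sigma/8$, so $g_i<0$ on $B(z,(j+2)\rho)$ if $\theta$ is small. On this ball we regard $w$ as $R^J$-valued. Put
$$W=\{v:\ \|v\|\le\rho,\ |g_J'(z)v|\le\omega\}.$$
Let $y\in\mathcal N(z)$, $v\in W$ and $\Delta=g_J(y+v)-g_J(y)$. Then
$$|\Delta-g'_J(z)v|\le C\rho\|v\|. \tag{3.6}$$
By (3.4), $|\Delta|\le\omega+C\theta\omega\le2\omega$, and (3.5) follows. Hence $|w(y+v)-w(z)|\le2(j+2)\omega\le\delta/2$. Therefore $r(y+v)>0$ and
$$|u(y+v)-u(z)|\le C\omega/\delta\le C\theta. \tag{3.7}$$
It follows from (3.7), (3.4) and the definition of $W$ that for $s\in[0,1]$,
$$|\Phi'(y+sv)v-\Phi'(z)v|\le C\rho^2+C\omega^2/\delta\le e:=C_1\omega^2/\delta,$$
where $C_1\ge1$. Note that $\rho^2\le e\le C_1\theta\omega$. If $\Phi'(z)v\le-2e$ for some $v\in W$, then (i) holds.

Assume that there is no such $v$. Then
$$|\Phi'(z)v|\le2C_1\theta\omega\quad\text{for all }v\in W. \tag{3.8}$$
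Since $B(0,\omega/L)\subset W$, we get $\|\Phi'(z)\|\le2C_1L\theta\le\sigma/8$, and so $\|r'(z)\|\le\sigma/4$. Define
$$Av=g'_J(z)v-(r'(z)v)\,u(z).$$
The vector $u(z)$ is admissible, and $(u(z),A)$ satisfies (2.2) at $z$. Let $E\subset\ker A$ be a subspace of dimension $j+1$ on which (2.3) holds. On $E$ we have $g'_J(z)v=(r'(z)v)u(z)$. By (3.8) and (3.4), each $v\in E\cap W$ satisfies
$$|g'_J(z)v|=|r'(z)v|\le2C_1\theta\omega+\omega/2<\omega.$$
A vector of $E\cap B(0,\rho)$ outside $W$ would have a multiple $v\in W$ with $|g'_J(z)v|=\omega$. Thus $E\cap B(0,\rho)\subset W$, and $|r'(z)v|\le(\omega/\rho)\|v\|$ on $E$.

Let $y\in\mathcal N(z)$ and $v\in E\cap B(0,\rho)$, and let $P$ be the orthogonal projection of $R^J$ onto $u(y)^\perp$. By (3.7), $|Pu(z)|\le C\omega/\delta$. Together with (3.6) and (3.4) this gives
$$|P\Delta|\le C\big(\omega^2/(\delta\rho)+\rho\big)\|v\|\le C\theta\delta^{1/2}\|v\|.$$
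Since $g(y)-w(y)\in K$ and the constraints outside $J$ hold at $y+v$, we have $r(y+v)\le|w(y)+\Delta|$. Also $r(y)+u(y)\cdot\Delta\ge\delta-2(j+2)\omega\ge\delta/2$. Consequently
$$r(y+v)\le r(y)+u(y)\cdot\Delta+|P\Delta|^2/\delta\le r(y)+u(y)\cdot\Delta+C\theta^2\|v\|^2.$$
Apply Taylor's formula to $g_0$ and to $g-g_0$ separately. By (3.7) and (A2),
$$u(y)\cdot\Delta\le r'(y)v+\tfrac12u(z)\cdot g''_{0,J}(z)(v,v)+\big(\tfrac\sigma{16}+o(1)\big)\|v\|^2,$$
where $o(1)\to0$ as $\theta\to0$, uniformly in all the other variables. By (3.1), $F(y+v)\le F(y)+F'(y)v+\frac\sigma{16}\|v\|^2$. Adding these inequalities and using (2.3), we obtain (ii) for small $\theta$. ■

In the next two lemmas $T$ is a compact metric space with $\dim T\le j$. Thus each open cover of $T$ has a finite open refinement in which each point lies in at most $j+1$ sets. Moreover, each continuous map from a closed subset of $T$ into $R^{j+1}$ is a uniform limit of continuous maps which omit $0$ [14, Theorem VI 1]. A *deformation* of a map $y:T\to X$ is a homotopy $y_s$, $s\in[0,1]$, such that $y_0=y$, and $y_s(t)=y(t)$ whenever $y(t)\in S(g)$.

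**Lemma 3.2.** *Let $y:T\to\Omega$ be continuous and let $\epsilon>0$. Then there is a deformation $y_s$ such that for all $s$ and $t$,*
$$\|y_s(t)-y(t)\|\le\delta^{1/2},\qquad r(y_s(t))\le r(y(t))+\delta,\qquad\Phi(y_s(t))\le\Phi(y(t))+\epsilon,$$
$$\Phi(y_1(t))\le\Phi(y(t))+\epsilon-\sigma\rho^2/4\quad\text{if }r(y(t))\ge\delta.$$

*Proof.* Let $T'=\{t:r(y(t))\ge\delta\}$. The space $T$ is covered by $T\setminus T'$ and the open sets
$$U_\tau=\{t:\ \|y(t)-y(\tau)\|<\rho,\ |w(y(t))-w(y(\tau))|<2\omega\},\qquad\tau\in T'.$$
Take a finite open refinement in which each point lies in at most $j+1$ sets. Let $V_1,\dots,V_n$ be those of its members which meet $T'$. Choose $\tau_k$ with $V_k\subset U_{\tau_k}$ and put $z_k=y(\tau_k)$. Note that $r\circ y>0$ on $V_k$. Choose continuous $\chi_k:T\to[0,1]$ with $\operatorname{supp}\chi_k\subset V_k$ and $\max_k\chi_k=1$ on $T'$.

We define $y^0=y$ and $y^k=y^{k-1}+\chi_kv_k$ by induction. Here $v_k$ is a continuous map from $\operatorname{supp}\chi_k$ into the set $W$ given by Lemma 3.1 at $z_k$. If $t\in\operatorname{supp}\chi_k$, then the point $y(t)$ was moved at most $j$ times before step $k$. So $y^{k-1}(t)\in\mathcal N(z_k)$ by (3.5).

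If (i) holds at $z_k$, let $v_k$ be the constant vector given there. If (ii) holds, approximate the map $t\mapsto\Phi'(y^{k-1}(t))|_E$ on $\operatorname{supp}\chi_k$, within $\epsilon/(j+1)$, by a continuous map $l$ into $E^*\setminus\{0\}$. Using an inner product on $E$, choose a continuous $v_k$ with values in $E$ such that $\|v_k(t)\|=\rho$ and $l(t)v_k(t)<0$. In both cases
$$\Phi(y^{k-1}(t)+sv_k(t))\le\Phi(y^{k-1}(t))+\frac\epsilon{j+1}-\frac{\sigma s^2\rho^2}4,\qquad s\in[0,1].$$

Concatenate the linear homotopies from $y^{k-1}$ to $y^k$. Each point is moved at most $j+1$ times. For $t\in T'$ one of these moves has $\chi_k(t)=1$. Since $(j+1)\rho\le\delta^{1/2}$ and $2(j+1)\omega\le\delta$, all the assertions follow. ■

**Lemma 3.3.** *There is $C_0>0$, independent of $g$, with the following property. Let $d\in(0,1]$ and let $y:T\to X$ be continuous, with $r(y(t))\le d$ and $B(y(t),C_0d^{1/2})\subset\Omega$ for all $t$. Then there is a deformation $y_s$ such that $y_1(T)\subset S(g)$ and $\|y_s(t)-y(t)\|\le C_0d^{1/2}$ for all $s$ and $t$.*

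*Proof.* Put $q=1-\sigma\theta^2/16$, $C_0=(1-q^{1/2})^{-1}$, $d_k=q^kd$ and $y^0=y$. Assume that
$$r\circ y^k\le d_k,\qquad\|y^k(t)-y(t)\|\le\sum_{i<k}d_i^{1/2}\quad(t\in T).$$
Then $y^k(T)\subset\Omega$. Apply Lemma 3.2 to $y^k$ in the case (3.3), with $\delta=d_k/2$ and $\epsilon=\sigma\theta^2d_k/16$. Since $\sigma\rho^2/4=2\epsilon$, the final map $y^{k+1}$ satisfies
$$r\circ y^{k+1}\le\max\{d_k-\epsilon,\ d_k/2+\epsilon\}=d_{k+1}.$$
No point is moved by more than $d_k^{1/2}$, so the induction continues. Perform the $k$-th deformation on the time interval $[1-2^{-k},1-2^{-k-1}]$. By uniform convergence the resulting homotopy extends continuously to $s=1$, where $r$ vanishes. ■

The last lemma is used in the proofs of necessity. A quadratic form is *coercive* on a subspace if it is bounded below there by a positive multiple of $\|v\|^2$.

**Lemma 3.4.** *Let $X$ be a Hilbert space and suppose that $(I_j)$ fails. Then there are an index set $J\supset\{1,\dots,p\}$ and $c_0>0$ such that for each $\beta>0$ one can find $x\in B(0,\bar R-1)$, $g\in\mathcal U(\beta)$, a unit vector $u\in R^J$ and $n>0$ with the following properties:*

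*(1) $f_0(x)\le a+\beta$, and $g-g_0$ is a polynomial of degree at most two;*

*(2) $g_J(x)=0$, $u\cdot g_J'(x)=0$, $g_i(x)\le-c_0$ for $i\notin J$, and $u_i>0$ for $i\in J$, $i>p$;*

*(3) the form $Q_n(v)=u\cdot g_J''(x)(v,v)+n|g_J'(x)v|^2$ is coercive on a closed subspace of $X$ of codimension at most $j$.*

*Proof.* Take $x_k,u^k,A_k$ which violate $(I_j)$ for $\sigma=1/k$. By (2.1), $x_k\in B(0,\bar R-1)$. We may assume that $g_0(x_k)\to\zeta\in K$. Let $J=\{i:\zeta_i=0\}$. There is $c_0>0$ such that for large $k$ we have $g_{0,i}(x_k)\le-c_0$ for $i\notin J$, and $J(x_k,1/k)\subset J$. Complete $(u^k,A_k)$ to $J$.

Consider the self-adjoint operator on $\ker A_k$ which represents the form $u^k\cdot g''_{0,J}(x_k)$. Its spectral subspace for $(-\infty,-1/k]$ has dimension at most $j$. On the orthogonal complement $Y_k$ of this subspace in $\ker A_k$ the form is at least $-\|v\|^2/k$.

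Fix a large $k$ and put $x=x_k$. Choose a unit vector $u$ with $|u-u^k|\le1/k$ and $u_i>0$ for $i\in J$, $i>p$. Let $A$ be the composition of $A_k$ with the orthogonal projection onto $u^\perp$. This projection is injective on $(u^k)^\perp$, so $\ker A=\ker A_k$. Moreover, $\|A-A_k\|\le\|A_k\|/k$. Put $g_i=g_{0,i}$ for $i\notin J$ and
$$g_J(y)=g_{0,J}(y)-g_{0,J}(x)+(A-g'_{0,J}(x))(y-x)+\frac{L+1}k\|y-x\|^2u.$$
If $k$ is large, then $g\in\mathcal U(\beta)$ and (1), (2) hold. The form $u\cdot g_J''(x)$ is coercive on $Y_k$. The operator $g'_J(x)=A$ is bounded below on the finite-dimensional space $(\ker A)^\perp$. Hence $Q_n$ is coercive on $Y_k\oplus(\ker A)^\perp$ for large $n$. ■

## 4. PROOF OF THEOREMS 2.1 AND 2.2: SUFFICIENCY

Assume that $(I_j)$ holds with a constant $\sigma$, and let $M>0$. Set
$$L_1=\|f_0\|_2+M,\qquad\bar d=a+1-\phi(0)\ge1,\qquad\lambda_1=\frac{8\max\{L_1,\bar d\}}\sigma,\qquad\alpha=\frac\sigma{16(1+\lambda_1)}.$$
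Let $f\in\mathcal U_\phi(\alpha,M)$ and $g\in\mathcal U(\alpha)$. Write $\psi_\nu=\psi_\nu^{(f,g)}$ and $r=r_g$. The argument has four steps.

**Step 1.** We locate the relevant sublevel sets. Let $\nu\ge\lambda_1$ and $\psi_\nu(y)<a+\sigma/4$. By (2.1), $\|y\|<\bar R-1$. Since $f\ge\phi(0)$, we have $r(y)\le\bar d/\nu\le\sigma/8$. Hence $f_0(y)\le a+\sigma/2$ and $r_{g_0}(y)\le\sigma/2$. Put $\eta=\sigma/(2L_1+2L)$. We have shown that
$$\nu\ge\lambda_1\ \text{ and }\ \psi_\nu(y)<a+\sigma/4\quad\text{imply}\quad r(y)\le\bar d/\nu\le1\ \text{ and }\ B(y,\eta)\subset\Omega. \tag{4.1}$$

**Step 2.** We show that the coefficient can be raised at almost no cost. Let $\lambda\ge\lambda_1$, let $T$ be a compact metric space with $\dim T\le j$ and let $x:T\to\{\psi_\lambda<a+\sigma/4\}$ be continuous. Let $\epsilon>0$ be so small that $\psi_\lambda\circ x+2\epsilon<a+\sigma/4$ on $T$. Choose $\Lambda>\lambda$ such that
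$$C_0(\bar d/\Lambda)^{1/2}\le\min\{\eta,\ \epsilon/(L_1+\lambda L)\}. \tag{4.2}$$
Next choose $\delta\in(0,1]$ with $4\delta(\Lambda-\lambda)\le\epsilon$, and let $\rho$ be given by (3.2). Finally choose a natural number $N$ such that
$$\tau:=(\Lambda-\lambda)/N\le\lambda\sigma\rho^2/4.$$
Put $\nu_k=\lambda+k\tau$. Starting from $y^0=x$, we construct maps $y^1,\dots,y^N$ with
$$\psi_{\nu_k}(y^k(t))\le\psi_\lambda(x(t))+k\epsilon/N,\qquad t\in T. \tag{4.3}$$

Let (4.3) hold for some $k<N$. By (4.1), $y^k(T)\subset\Omega$. The function $F=f/\nu_k$ satisfies (3.1), and $\nu_k\Phi=\psi_{\nu_k}$. Apply Lemma 3.2 to $y^k$ in the case (3.2), with $\epsilon/(2N\Lambda)$ in place of $\epsilon$. Let $y^{k+1}$ be the final map. Along this deformation $\psi_{\nu_k}$ increases by at most $\epsilon/(2N)$. So at the parameter $t$ we have, throughout the deformation,
$$\psi_\lambda\le\psi_{\nu_k}\le\psi_\lambda(x(t))+\epsilon. \tag{4.4}$$
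In particular, $r\circ y^{k+1}\le1$ by (4.1).

Now $\psi_{\nu_{k+1}}=\psi_{\nu_k}+\tau r$. If $r(y^k(t))\ge\delta$, then the term $\tau r(y^{k+1}(t))\le\tau$ is absorbed by the decrease $\nu_k\sigma\rho^2/4$ provided by Lemma 3.2. If $r(y^k(t))<\delta$, then $\tau r(y^{k+1}(t))\le2\tau\delta\le\epsilon/(2N)$. In both cases (4.3) holds for $k+1$.

**Step 3.** We prove the implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) of Theorem 2.1. By (4.3) and (4.1), $r\circ y^N\le\bar d/\Lambda$ and $B(y^N(t),\eta)\subset\Omega$ for all $t$. In view of (4.2), Lemma 3.3 deforms $y^N$ into $S(g)$. Since $\psi_\lambda$ is $(L_1+\lambda L)$-Lipschitzian on $B$, this increases $\psi_\lambda$ by at most $\epsilon$. Together with (4.4), we obtain a deformation of $x$ into $S(g)$ along which $\psi_\lambda$ increases by at most $2\epsilon$. Thus
$$\psi_\lambda\ \text{ is $j$-exact below }a+\sigma/4\ \text{ for all }\lambda\ge\lambda_1, \tag{4.5}$$
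and (b) holds.

Assume (b). Taking for $T$ the disks of dimension at most $j$, we see that each pair in (c) is $j$-connected. Hence its homology vanishes in degrees at most $j$.

**Step 4.** We prove the corresponding implications of Theorem 2.2. Let $j=0$ and $a=\mu$. Take $\bar x\in S(g_0)$ with $f_0(\bar x)\le\mu+\sigma/8$. Then $\psi_{\lambda_1}(\bar x)\le\mu+3\sigma/16$. By (4.5), applied to a one-point space $T$,
$$\inf(f,g)\le\inf_X\psi_{\lambda_1}\le\mu+3\sigma/16.$$
This gives (2.4) for all $\lambda\ge\lambda_1$.

Put $\lambda_0=2\lambda_1$. Let $\lambda\ge\lambda_0$, $0<\delta<\sigma/16$ and $\psi_\lambda(x)\le\inf(f,g)+\delta$. Then
$$\lambda_1r(x)\le\psi_\lambda(x)-\psi_{\lambda_1}(x)\le\delta,$$
and $B(x,\eta)\subset\Omega$ by (4.1). If $C_0(\delta/\lambda_1)^{1/2}\le\eta$, then Lemma 3.3 gives $y\in S(g)$ with
$$\|y-x\|\le C_0(\delta/\lambda_1)^{1/2},\qquad f(y)\le\inf(f,g)+\delta+L_1\|y-x\|.$$
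The constants do not depend on $f$, $g$ or $\lambda$, so (b) holds. Clearly (b) implies (c). ■

## 5. PROOF OF THEOREMS 2.1 AND 2.2: NECESSITY

In this section $X$ is a Hilbert space. The vector $u$ of Lemma 3.4 is extended by zeros to $R^m$.

*Proof that (c) implies (a) in Theorem 2.1.* Assume that (c) holds with $\alpha$ and $\lambda_0$, and that $(I_j)$ fails.

**Step 1.** We create an infeasible nondegenerate critical point of index at most $j$. Apply Lemma 3.4 with $\beta=\alpha/4$. Choose $\lambda\ge\lambda_0$ with $\|f_0-f_0(x)\|_2\le\lambda\beta$, and then $t>0$ with $t\le\min\{\beta,\beta/\lambda,1/n\}$. For all small $\kappa>0$ the map
$$\hat g(y)=g(y)+\big[t-\lambda^{-1}(f_0(y)-f_0(x))+\kappa\|y-x\|^2\big]u$$
belongs to $\mathcal U(\alpha)$. By property (2), $r_{\hat g}=|\hat g_J|>0$ near $x$. The component of $\hat g_J(x+v)$ along $u$ is $t+O(\|v\|)$, and its component in $u^\perp$ is $g_J'(x)v+O(\|v\|^2)$. Hence
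$$r_{\hat g}(x+v)=u\cdot\hat g_J(x+v)+|g_J'(x)v|^2/(2t)+o(\|v\|^2).$$
For $\psi=\psi_\lambda^{(f_0,\hat g)}$ it follows that
$$\psi(x+v)=\psi(x)+\tfrac\lambda2\big[Q_{1/t}(v)+2\kappa\|v\|^2\big]+o(\|v\|^2),\qquad\psi(x)\le a+2\beta.$$

By property (3), the spectrum of the operator representing $Q_{1/t}$ consists, below some positive number, of at most $j$ eigenvalues counted with multiplicity. So we can fix a small $\kappa$ for which the form in brackets is represented by an invertible operator. Let $X=X_-\oplus X_+$ be the splitting into its negative and positive subspaces. Then $i:=\dim X_-\le j$. Choose $\gamma,s>0$ such that $\gamma s^2\le\beta$, $B(x,s)\cap S(\hat g)=\emptyset$ and
$$\pm(\psi(x+v)-\psi(x))\ge\gamma\|v\|^2\quad\text{for all }v\in X_\pm\cap B(0,s). \tag{5.1}$$

**Step 2.** We show that this point contradicts (c). Put
$$b_\pm=\psi(x)\pm\gamma s^2/2,\qquad\Psi_\pm=\{\psi<b_\pm\},\qquad S_\pm=\Psi_\pm\cap S(\hat g),$$
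$$D=x+(X_-\cap B(0,s)),\qquad Z=\Psi_+\cap\big(x+(X_+\cap B(0,s))\big).$$
The set $Z$ is closed in $\Psi_+$ and does not meet $\Psi_-\cup S_+$. By (5.1), the disk $D$ defines a class $[D]\in H_i(\Psi_+,\Psi_-)$.

The image of $[D]$ in $H_i(\Psi_+,\Psi_+\setminus Z)$ is nonzero. Indeed, write $v=v_-+v_+$ with $v_\pm\in X_\pm$. By (5.1), the open set $U=\{x+v\in\Psi_+:\|v_+\|<s\}$ contains $Z$ and $D$. By excision we may replace the pair by $(U,U\setminus Z)$. The map $x+v\mapsto v_-$ sends this pair into $(X_-,X_-\setminus\{0\})$, and it sends the class of $D$ to a generator.

On the other hand, $b_\pm\le a+\alpha$. So $H_i(\Psi_+,S_+)=0$ and $H_{i-1}(\Psi_-,S_-)=0$. By the exact sequences of triples, both maps
$$H_i(S_+,S_-)\to H_i(\Psi_+,S_-)\to H_i(\Psi_+,\Psi_-)$$
are onto. Since $S_+\subset\Psi_+\setminus Z$, the image of $[D]$ in $H_i(\Psi_+,\Psi_+\setminus Z)$ is zero. This contradiction completes the proof of Theorem 2.1. ■

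*Proof that (c) implies (a) in Theorem 2.2.* Assume that (c) holds and $(I_0)$ fails. By (c), there is $\lambda_*>0$ such that $f_0+\lambda_*r_{g_0}\ge\mu$ on $X$. Put $L_*=\|f_0\|_2+\lambda_*L$. Take $x,g,u,n$ from Lemma 3.4 for a small $\beta\in(0,1)$, to be fixed below. We require that
$$s:=((1+\lambda_*)\beta)^{1/2}\le\min\{1,c_0/L\}.$$

**Step 1.** We change the objective so that $x$ becomes the solution. The function $\psi=f_0+\lambda_*r_g$ satisfies $\psi(x)\le\mu+\beta$ and
$$\psi(y)\ge\mu-\lambda_*\beta\ge\psi(x)-s^2\quad\text{for all }y\in B. \tag{5.2}$$
Let $K_J$ be the projection of $K$ to $R^J$, and consider the continuous sublinear function
$$l(v)=f_0'(x)v+\lambda_*\operatorname{dist}(g_J'(x)v,K_J).$$
By Taylor's formula,
$$\psi(x+v)\ge\psi(x)+l(v)-L_*\|v\|^2\quad\text{if }x+v\in B. \tag{5.3}$$
If $\|v\|=s$, then the constraints outside $J$ hold at $x+v$, and so $\psi(x+v)\le\psi(x)+l(v)+L_*s^2$. With (5.2) this gives $l(v)\ge-(1+L_*)s\|v\|$ for all $v$. By the Hahn-Banach theorem there is $\xi\in X$ such that $\|\xi\|\le(1+L_*)s$ and $\langle\xi,\cdot\rangle\le l$.

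Fix a smooth $\chi:R^1\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Define
$$h(x+v)=\chi(\|v\|^2/s^2)\big[(L_*+1)\|v\|^2-\langle\xi,v\rangle\big]+2s^2\big[1-\chi(\|v\|^2/s^2)\big].$$
There is a number $M$, depending only on $L_*$ and $\chi$, such that $|h|\le Ms^2$, $\|h'\|\le Ms$ and $\|h''\|\le M$. Put $f=f_0+h+Ms^2$. Taking the convex combination of (5.3) and (5.2) with the weights $\chi$ and $1-\chi$, we obtain
$$f(y)+\lambda_*r_g(y)\ge f(x)+\min\{\|y-x\|^2,s^2\}\quad\text{for all }y\in B. \tag{5.4}$$

Let $\alpha$ and $\lambda$ be given by (c) for the number $2M$. They do not depend on $\beta$. Now fix $\beta\le\alpha/2$ so small that $2Ms^2\le\min\{\alpha,1\}$. Then $f\in\mathcal U_\phi(\alpha,2M)$ and $f(x)\le\mu+3/2$. For $t\in(0,\alpha/2]$ the map $g^t=g+tu$ lies in $\mathcal U(\alpha)$ and differs from $g_0$ by a polynomial of degree at most two.

**Step 2.** We show that a ball $B(x,s_1)$, with $s_1\in(0,s]$ independent of $t$, does not meet $S(g^t)$. By property (3) with $j=0$ and Taylor's formula,
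$$2u\cdot g_J(y)+n|g_J(y)|^2\ge0\quad\text{for all $y$ near }x. \tag{5.5}$$
Let $c_1$ be the least of the numbers $1$ and $u_i$, where $i\in J$, $i>p$. If $y\in S(g^t)$, then $g_J(y)=\zeta-tu$ with $\zeta\in K_J$, and
$$u\cdot g_J(y)\le-c_1(|\zeta|+t)\le-c_1|g_J(y)|.$$
In particular, $g_J(y)\ne0$. If (5.5) holds at $y$, it follows that $|g_J(y)|\ge2c_1/n$. This is impossible near $x$, because $g_J(x)=0$.

**Step 3.** We compare the two infima. Each $y\in S(g^t)$ satisfies $r_g(y)\le t$. Outside $B$ we have $f>\mu+2$. By (5.4) and Step 2,
$$\inf(f,g^t)\ge f(x)+\min\{s_1^2-\lambda_*t,\ 1/2\}.$$
But $\psi_\lambda^{(f,g^t)}(x)=f(x)+\lambda t$. For small $t$ this contradicts (2.4). Theorem 2.2 is proved. ■

## 6. PROOF OF COROLLARIES 2.1 AND 2.2

*Proof of Corollary 2.1.* Clearly $c_\lambda\le c$. The opposite inequality follows from the $j$-exactness of $\psi=\psi_\lambda^{(f,g)}$, since a deformation does not change $\gamma_0$.

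Let $\dim X<\infty$ and $f\circ\gamma_0<c$. The set $Z=\{x\in S(g):f(x)=c\}$ is compact, lies in the interior of $B$ and does not meet $\gamma_0(T_0)$. For $x\in Z$, each element of Clarke's generalized gradient $\partial\psi(x)$ has the form $f'(x)+\nu\cdot g'(x)$, where $\nu$ is normal to $K$ at $g(x)$ and $|\nu|\le\lambda$ [9].

Suppose that the assertion fails. Then $0\notin\partial\psi(x)$ for all $x\in Z$. We use the upper semicontinuity of the generalized directional derivative $\psi^0$ and a partition of unity. They give a Lipschitzian vector field $V$, with compact support in $\operatorname{int}B\setminus\gamma_0(T_0)$, such that $\psi^0(y,V(y))\le0$ on $\operatorname{int}B$, with strict inequality on $Z$.

Let $\Gamma$ be the time-one map of $V$. Then $\psi\circ\Gamma<c$ on $S(g)\cap\{f\le c\}$. By compactness the same is true on $S(g)\cap\{f\le c+\epsilon\}$ for some $\epsilon>0$. Composing $\Gamma$ with an extension of $\gamma_0$ into the latter set, we get $c_\lambda<c$, a contradiction. ■

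*Proof of Corollary 2.2.* Let $f_0=\|\cdot\|^2$, $g_0=Q$, $p=m$, $\phi(t)=t^2/2-1$ and $a=\mu=0$. Then (A0)-(A3) and $(C_0)$ hold. By Proposition 2.1, Theorem 2.2(b) applies. Let $\alpha$ and $\lambda_0$ be its constants for $M=1$.

Let $z\in X$ and let $\ell$ be continuous and affine. For large $s$, the function $\|\cdot-z/s\|^2$ lies in $\mathcal U_\phi(\alpha,1)$ and the map $Q+s^{-2}\ell(s\,\cdot)$ lies in $\mathcal U(\alpha)$. After rescaling, (2.4) gives
$$\inf\{\|y-z\|^2:Q(y)+\ell(y)=0\}\le\|x-z\|^2+\lambda_0|Q(x)+\ell(x)|\quad\text{for all }x\in X.$$
Given $f$ and $x$, take $z=x-\nabla f(x)/M$. Then
$$f(y)\le f(x)+\tfrac M2\big(\|y-z\|^2-\|x-z\|^2\big)\quad\text{for all }y\in X.$$
Hence the constrained infimum of $f$ does not exceed $f(x)+\frac12M\lambda_0|Q(x)+\ell(x)|$. Since $x$ is arbitrary, the corollary holds with $\lambda=\lambda_0/2$. ■

## REFERENCES

1. A. A. Agrachev, F. Boarotto and A. Lerario, Homotopically invisible singular curves, *Calc. Var. Partial Differential Equations*, **56** (2017), Article 105.
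2. A. A. Agrachev and R. V. Gamkrelidze, The index of extremality and quasi-extremal controls, *Soviet Math. Dokl.*, **32** (1985), 478-481.
3. A. A. Agrachev and P. Lee, Optimal transportation under nonholonomic constraints, *Trans. Amer. Math. Soc.*, **361** (2009), 6019-6047; arXiv:0710.0408.
4. A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.
5. A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.
6. A. V. Arutyunov and D. Yu. Karamzin, Square-root metric regularity and related stability theorems for smooth mappings, *SIAM J. Optim.*, **31** (2021), 1380-1409.
7. E. R. Avakov, A. V. Arutyunov and A. F. Izmailov, Exact penalties for optimization problems with 2-regular equality constraints, *Comput. Math. Math. Phys.*, **48** (2008), 346-353.
8. J. V. Burke, An exact penalization viewpoint of constrained optimization, *SIAM J. Control Optim.*, **29** (1991), 968-998.
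9. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
10. G. Di Pillo and L. Grippo, Exact penalty functions in constrained optimization, *SIAM J. Control Optim.*, **27** (1989), 1333-1360.
11. I. I. Eremin, The penalty method in convex programming, *Soviet Math. Dokl.*, **8** (1967), 459-462.
12. G. Fang and N. Ghoussoub, Morse-type information on Palais-Smale sequences obtained by min-max principles, *Comm. Pure Appl. Math.*, **47** (1994), 1595-1653.
13. S.-P. Han and O. L. Mangasarian, Exact penalty functions in nonlinear programming, *Math. Programming*, **17** (1979), 251-269.
14. W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.
15. A. C. Lazer and S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, *Nonlinear Anal.*, **12** (1988), 761-775.
16. M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, *Acta Math.*, **160** (1988), 19-64.
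17. W. I. Zangwill, Nonlinear programming via penalty functions, *Management Sci.*, **13** (1967), 344-358.
18. A. J. Zaslavski, A sufficient condition for exact penalty in constrained optimization, *SIAM J. Optim.*, **16** (2005), 250-262.
19. A. J. Zaslavski, Stability of exact penalty for classes of constrained minimization problems in Banach spaces, *Taiwanese J. Math.*, **12** (2008), 1493-1510.
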